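\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\property}[1]{\par\medskip\noindent\textit{#1.}}

\title{Density-Sensitive Hierarchical Clustering for Directed Networks:\\ A Uniqueness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the robust hierarchical clustering methods for directed networks in which parallel links reinforce each other. Following Carlsson, M\'emoli, and Segarra, we call a method robust if it is excisive, linear scale preserving, and stable. Here stability is measured against the total change in the links. We also ask that the top of a dendrogram be computable from the network obtained by aggregating the clusters below it. Our main result is that, once the value of a single link is fixed, exactly one method has these properties. It symmetrizes each link and then groups the nodes according to the spanning trees that can be packed among them. Without stability there are uncountably many further methods, including sum linkage and recursive minimum cuts, and we show that each of them fails in two ways. Halving a bounded number of links can break a cluster into a linear number of pieces throughout a fixed range of resolutions, and approximating the output is P-hard. The one robust method has a randomized parallel approximation scheme.
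\end{abstract}

\section{Introduction}\label{sec_intro}

The axiomatic study of clustering aims to replace a choice among algorithms by a choice among principles. For flat clustering, natural principles are contradictory \cite{Kleinberg}. For hierarchical clustering of metric spaces, they select single linkage \cite{CM10}. Single linkage, however, treats one link between two groups exactly as it treats a thousand, so a thin chain of points is enough to join two dense clusters. The axioms can be relaxed to admit methods that are sensitive to density, but uniqueness is then lost \cite{CM13}. It is also lost on passing to directed networks \cite{CMRS}.

Carlsson, M\'emoli, and Segarra \cite{CMS} proposed to narrow the choice by asking for \emph{robustness}, which they define as excisiveness, linear scale preservation, and stability. Their robust methods still form a very large family, and all of them reduce to single linkage on undirected data. They close by asking for further practical properties that would give a sharper characterization, and for an understanding of the cost of computing the methods.

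We obtain both by adding a property that complements excisiveness. Cutting a dendrogram at some resolution leaves a set of branches and a trunk. Excisiveness says that each branch can be computed from its own subnetwork. We ask that the trunk be computable from the \emph{aggregated} network, in which each cluster has become one node and parallel links have been combined. The input-output tables studied in \cite{CMS} are a typical case. Such tables are published at several levels of detail, with flows added when sectors are merged, and one would like the analysis of a coarse table to agree with that of a fine one. We show that \emph{when links are aggregated in this way, there is only one robust method}.

\medskip\noindent{\bf Contributions.}
The paper contains three results.\\
i) We prove that, for each way of valuing a single link, exactly one robust method is compatible with aggregation. It is a symmetrization followed by \emph{strength clustering}, in which a set of nodes forms a cluster to the extent that spanning trees can be packed inside it.\\
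ii) We prove that every other method satisfying the requirements apart from stability is unstable to the largest possible order and is P-hard to approximate. Hence, unless $\mathrm{P}\subseteq\mathrm{RNC}$, asking for stability and asking for a parallel approximation scheme select the same method.\\
iii) We settle the role of direction. If aggregation records only total flows, a robust method must ignore direction. If it also records how asymmetric each link is, exactly one robust method satisfies the Axiom of Value of \cite{CMRS,CMS}, and it is a density-sensitive version of reciprocal clustering.

\medskip\noindent{\bf Related work.}
Strength clustering is not new. The strength of a graph goes back to the tree packing theorem of Tutte and Nash-Williams \cite{Tutte,NW61} and was studied algorithmically by Cunningham \cite{Cunningham}. The associated hierarchy is Narayanan's principal sequence of partitions \cite{Narayanan}, which has been used for clustering in \cite{NKI,Chan}. Its behavior under restriction and contraction is classical. What we add is that no other method is robust. The closure conditions of Section~\ref{sec_cohesion} are a weighted version of those that define Catlin's complete families of graphs \cite{Catlin}.

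Among axiomatic results, Zadeh and Carlsson \cite{ZC} characterize a flat method based on minimum cuts, using an axiom that refers to the Gomory--Hu tree. Our axioms mention neither trees nor cuts. Kuroda et al.\ \cite{KDGT} recently showed that hierarchical versions of Kleinberg's axioms admit uncountably many methods. On the computational side, P-completeness is known for individual problems, including subgraphs of high degree \cite{AM}, subgraphs of high connectivity \cite{KSS}, and average linkage \cite{Dhulipala}; see also \cite{Bateni}. As in \cite{AM}, we simulate a false gate by peeling off nodes. The difference is that our gates have to be built for a method that is known only through its axioms.

\medskip\noindent{\bf Paper outline.}
Section~\ref{sec_prelim} introduces aggregation and the axioms, and Section~\ref{sec_robust} defines robustness. Section~\ref{sec_cohesion} describes excisive methods through cohesion functions and shows that strength clustering is robust. The main theorem is in Section~\ref{sec_main}. Section~\ref{sec_illustration} illustrates its mechanism and gives the parallel algorithm. The longer proofs are in the appendix.

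\section{Preliminaries}\label{sec_prelim}

In \cite{CMS}, a network is a finite set $X$ with a dissimilarity $A(x,y)>0$ for each ordered pair of distinct nodes, and a clustering method returns an ultrametric $u$ on $X$. We call these \emph{ordinary} networks. We allow $A(x,y)=\infty$ for an absent link, and $u(x,y)=\infty$ for nodes that are never merged.

\subsection{Aggregation of links}\label{sec_aggregation}

An \emph{aggregation rule} gives the dissimilarity $a\oplus b$ of one link that is equivalent to two parallel links of dissimilarities $a$ and $b$. We take $\oplus$ to be a commutative, associative, and nondecreasing operation on $(0,\infty)$. It should not depend on units, so $\alpha a\oplus\alpha b=\alpha(a\oplus b)$, and a second link should not weaken the first, so $a\oplus b\le\min(a,b)$. The following is a form of a classical result of Bohnenblust \cite{Bohnenblust}.

\begin{lemma}\label{lem_rule}
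Either $a\oplus b=\min(a,b)$ for all $a,b$, or there is $p>0$ such that $(a\oplus b)^{-p}=a^{-p}+b^{-p}$ for all $a,b$.
\end{lemma}

\begin{proof}
Let $e_n$ be the aggregate of $n$ copies of $1$. This sequence is nonincreasing and $e_{mn}=e_me_n$. If $2^i\le n^j<2^{i+1}$, then $e_2^{i+1}\le e_n^j\le e_2^i$. Letting $j\to\infty$ gives $e_n=n^{-q}$, where $q=-\log_2e_2\ge0$. If $q=0$, then $a=a\oplus a\le a\oplus b\le a$ whenever $a\le b$. If $q>0$, then
\[
(i/n)^{-q}\oplus(j/n)^{-q}=n^q(e_i\oplus e_j)=\big((i+j)/n\big)^{-q}.
\]
This is the stated identity with $p=1/q$ on a dense set of values, and monotonicity extends it to all values.
\end{proof}

The minimum takes no account of the number of links, and it is the rule behind single linkage. This paper treats all the other rules. For them the quantity $A^{-p}$ is additive, so we work with additive weights from now on. We let links have types, in order to leave open how much is remembered when they are combined.

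Fix a nonempty set $T$ of \emph{types} with an involution $t\mapsto\bar t$, which represents reversal of direction. A \emph{weight} is a finitely supported function $\mu:T\to[0,\infty)$. Weights are added and compared type by type. The reverse of $\mu$ is $\bar\mu(t):=\mu(\bar t)$. A weight is \emph{pure} if it is supported on at most one type, and \emph{symmetric} if $\bar\mu=\mu$. A \emph{network} $N=(X,w)$ is a finite nonempty set $X$ with a weight $w(x,y)$ for each ordered pair of distinct nodes, such that $w(y,x)$ is the reverse of $w(x,y)$. A single type gives weighted undirected graphs. Ordinary directed networks can be encoded in two ways.

\begin{example}[Flows]\label{ex_flows}
There are two types, exchanged by reversal, and $w(x,y)=\big(A(x,y)^{-p},A(y,x)^{-p}\big)$. Aggregation records the total flow in each direction.
\end{example}

\begin{example}[Reciprocity]\label{ex_reciprocity}
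Let $T=[0,1]$ and $\bar t=1-t$. If $a=A(x,y)^{-p}$ and $b=A(y,x)^{-p}$ are not both zero, then $w(x,y)$ is the amount $a+b$ of type $a/(a+b)$. Aggregation now distinguishes a reciprocated link from two opposite one-way links. The networks over $T$ are exactly those obtained by aggregating ordinary ones.
\end{example}

For disjoint sets $U,V\subseteq X$, let $w(U,V)$ be the sum of $w(x,y)$ over $x\in U$ and $y\in V$. We write $N|_Y$ for the subnetwork on a nonempty set $Y\subseteq X$. For a partition $\Pi$ of $X$, the \emph{aggregated network} $N/\Pi$ has the blocks as nodes and the weights $w(B,B')$. We write $N/Y$ when $Y$ is one block and all other blocks are singletons.

A \emph{hierarchical clustering method} $\cH$ assigns to each network a symmetric function $s_N:X\times X\to[0,\infty]$, infinite exactly on the diagonal, such that
\[
s_N(x,z)\ge\min\big(s_N(x,y),s_N(y,z)\big).
\]
The \emph{clusters at level} $\lambda>0$ are the classes of the equivalence relation $s_N(x,y)\ge\lambda$, and $k_N(\lambda)$ denotes their number. In the terms of \cite{CMS}, the output ultrametric is $u=s_N^{-1/p}$, and level $\lambda$ is resolution $\lambda^{-1/p}$. Thus clusters merge as the level decreases.

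\subsection{Admissible hierarchical clustering methods}\label{sec_admissible}

Fix a bounded function $f:T\to[0,\infty)$ with $f(\bar t)=f(t)$, which gives the value of one unit of each type. The \emph{value} of a weight is $f(\mu):=\sum_tf(t)\mu(t)$. A map $\phi:X\to X'$ between networks $N=(X,w)$ and $N'=(X',w')$ is \emph{weight increasing} if
\[
w'(x',y')\ge w\big(\phi^{-1}(x'),\phi^{-1}(y')\big)\qquad\text{for all distinct }x',y'\in X'.
\]
Inclusions of subnetworks and the maps $N\to N/\Pi$ are examples.

\property{(A1) Axiom of Value} If $N$ consists of two nodes $x,y$ joined by a \emph{pure} weight $\mu$, then $s_N(x,y)=f(\mu)$.

\property{(A2) Axiom of Transformation} If $\phi:N\to N'$ is weight increasing, then $s_{N'}(\phi(x),\phi(y))\ge s_N(x,y)$ for all $x,y$.

\property{(A3) Axiom of Aggregation} Let $\Pi$ be the partition of $N$ into clusters at some level. If $x$ and $y$ lie in different blocks $B$ and $B'$, then $s_N(x,y)=s_{N/\Pi}(B,B')$.

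\medskip\noindent In this paper, a method is \emph{admissible} if it satisfies (A1)--(A3). Axiom (A1) is a normalization, and says nothing about how different types combine. A weight increasing map between ordinary networks reduces dissimilarities, so on these networks (A2) asks less than its namesake in \cite{CMS}. Axiom (A3) is the new requirement.

\section{Robust hierarchical clustering methods}\label{sec_robust}

We call a method \emph{robust} if it has the three properties (P1)--(P3) below.

\subsection{Excisiveness and linear scale preservation}

These two properties are those of \cite{CMS}, written in terms of weights.

\property{(P1) Excisiveness} If $B$ is a cluster of $N$ at some level, then $s_{N|_B}$ is the restriction of $s_N$ to $B\times B$.

\property{(P2) Linear Scale Preservation} Multiplying all weights by $\alpha>0$ multiplies $s_N$ by $\alpha$.

\subsection{Stability}

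Stability is measured in \cite{CMS} by the Gromov--Hausdorff distance, which does not see density. Replacing a node by two nearly coincident copies is a negligible change in that distance, but it doubles the aggregated weight of each link at the node. A different measure is therefore needed here, and we use the total change. For networks $N=(X,w)$ and $N'=(X,w')$, let
\[
\|w-w'\|:=\sum_{\{x,y\}}\ \sum_{t\in T}\big|w(x,y)(t)-w'(x,y)(t)\big|.
\]

\property{(P3) Stability} There is a finite constant $L$ such that any two networks on the same node set satisfy
\begin{equation}\label{eq_stability}
\int_0^\infty\big|k_N(\lambda)-k_{N'}(\lambda)\big|\,d\lambda\le L\,\|w-w'\|.
\end{equation}

\noindent The integral is the $\ell_1$ distance between the sorted lists of the $|X|-1$ merge levels of the two dendrograms. Bounds of this kind are familiar as Wasserstein stability in persistent homology \cite{ST}. Property (P3) compares only the numbers of clusters, and not their members. Single linkage on undirected graphs satisfies it with $L=1$.

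\section{Cohesion}\label{sec_cohesion}

An excisive method that satisfies (A2) is determined by the level at which each network becomes a single cluster. A \emph{cohesion function} assigns to each network a number $\rho(N)\in[0,\infty]$, infinite exactly when $N$ has one node, in such a way that
\begin{itemize}
\item[(C1)] $\rho(N')\ge\rho(N)$ if there is a weight increasing map from $N$ onto $N'$;
\item[(C2)] $\rho(N)\ge\min\big(\rho(N|_Y),\rho(N/Y)\big)$ for every nonempty $Y\subseteq X$.
\end{itemize}

\begin{proposition}\label{prop_cohesion}
A method satisfies (A2), (A3), and (P1) if and only if
\begin{equation}\label{eq_cohesion}
s_N(x,y)=\max\big\{\rho(N|_Y)\ :\ x,y\in Y\subseteq X\big\}
\end{equation}
for a cohesion function $\rho$. Every cohesion function defines a method in this way, and $\rho(N)=\min_{x,y}s_N(x,y)$.
\end{proposition}

The proof is in Appendix~\ref{app_cohesion}. Both classical ways of building a hierarchy give cohesion functions.

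\begin{example}[Divisive and agglomerative methods]\label{ex_methods}
Let $h$ be a nonnegative, nondecreasing, positively homogeneous function of weights that agrees with $f$ on pure weights and satisfies $h(\bar\mu)=h(\mu)$.

Let $\rho^{\mathrm{cut}}(N)$ be the minimum of $h(w(U,X\setminus U))$ over nonempty proper subsets $U$. Condition (C1) holds because cuts pull back to cuts. Condition (C2) holds because a cut of $N$ either splits $Y$ or is a cut of $N/Y$.

Next, consider the ways of passing from singletons to $X$ by merging two blocks $B,B'$ at a time. Let $\rho^{\mathrm{link}}(N)$ be the largest $\lambda$ for which this can be done with $h(w(B,B'))\ge\lambda$ at each step. For (C1), follow an optimal sequence for $N$, and at each step merge the blocks of $N'$ that contain the images of $B$ and $B'$ if they differ. For (C2), merge $Y$ first.

The resulting methods are admissible and satisfy (P1) and (P2). For $h=f$ they are \emph{recursive minimum cut} and \emph{sum linkage}. For flows with $f=1$, any $\ell_q$ norm can serve as $h$, which gives uncountably many methods.
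\end{example}

\subsection{Strength clustering}\label{sec_strength}

The \emph{capacity} of a pair of nodes is the symmetric quantity $c(x,y):=f(w(x,y))$. Let $c(Y)$ be the total capacity of the unordered pairs inside $Y$, and let $c(\partial\Pi)$ be that of the unordered pairs separated by a partition $\Pi$. The \emph{strength} of $N$ is
\begin{equation}\label{eq_strength}
\sigma(N):=\min_{|\Pi|\ge2}\ \frac{c(\partial\Pi)}{|\Pi|-1}.
\end{equation}
A \emph{tree average} on $X$ is a convex combination $\xi$ of the edge indicator vectors of spanning trees of the complete graph on $X$. The theorem of Tutte and Nash-Williams \cite{Tutte,NW61}, in its fractional form \cite[Chs.~50--51]{Schrijver}, states that for $|X|\ge2$,
\begin{equation}\label{eq_packing}
\sigma(N)=\max\{\lambda\ :\ c\ge\lambda\xi\text{ for some tree average }\xi\}.
\end{equation}
\emph{Strength clustering} $\cH^f$ is the method given by \eqref{eq_cohesion} with $\rho=\sigma$. For instance, take two cliques of $n$ nodes joined by a path, with unit capacity on each edge. Single linkage merges everything at level $1$. Strength clustering forms each clique at level $n/2$ and joins the two at level $1$.

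\begin{proposition}\label{prop_strength}
The strength is a cohesion function, and $\cH^f$ is admissible and robust with $L=\sup_tf(t)$. Moreover, it satisfies the conservation law
\begin{equation}\label{eq_conservation}
\int_0^\infty\big(|X|-k_N(\lambda)\big)\,d\lambda=c(X).
\end{equation}
\end{proposition}

\begin{proof}
Under a weight increasing surjection, a partition pulls back to one with the same number of blocks and no larger separated capacity. This gives (C1). For (C2), let $\lambda=\min(\sigma(N|_Y),\sigma(N/Y))$, and let $\Pi$ have $j$ blocks that meet $Y$. Merging these blocks gives a partition of $N/Y$, and restricting them gives a partition of $Y$. The two partitions separate disjoint sets of pairs, so
\[
c(\partial\Pi)\ge\lambda(|\Pi|-j)+\lambda(j-1)=\lambda(|\Pi|-1).
\]
Proposition~\ref{prop_cohesion} now gives (A2), (A3), and (P1), while (A1) and (P2) are immediate.

We prove \eqref{eq_conservation} by induction on $|X|$. It is clear if $c(X)=0$. Otherwise, let $\lambda_1>0$ be the maximum of $c(Y)/(|Y|-1)$ over $|Y|\ge2$. No subnetwork with two or more nodes has strength above $\lambda_1$. A maximizing set has strength $\lambda_1$, because each block $B$ of any of its partitions satisfies $c(B)\le\lambda_1(|B|-1)$. Hence all clusters are singletons above level $\lambda_1$, and the partition $\Pi$ at level $\lambda_1$ has fewer than $|X|$ blocks, each with $c(B)=\lambda_1(|B|-1)$. By (A3) and the induction hypothesis for $N/\Pi$, the integral equals $\lambda_1(|X|-|\Pi|)+c(\partial\Pi)=c(X)$.

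Finally, given $N$ and $N'$, let $N''$ have weights $\max(w,w')$, taken type by type. By (A2), its partition at each level is coarser than those of $N$ and $N'$. Therefore
\[
|k_N-k_{N'}|\le(k_N-k_{N''})+(k_{N'}-k_{N''}).
\]
By \eqref{eq_conservation}, the integral of the right side is at most $\sup_tf(t)\,\|w-w'\|$.
\end{proof}

The right side of the last inequality also bounds the number of merges and splits needed to turn one partition into the other. Thus $\cH^f$ is stable in this stronger, labeled sense as well.

\section{A uniqueness theorem for robust hierarchical clustering}\label{sec_main}

We can now state the main result. Its proof is in Appendix~\ref{app_main}.

\begin{theorem}\label{thm_main}
Strength clustering $\cH^f$ is the only admissible method that is robust.

More precisely, let $\cH\not\equiv\cH^f$ be an admissible method that satisfies (P1) and (P2). Then there are a level $\theta<1$, an integer $K$, and a finite set $W$ of weights with the following properties.
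\begin{itemize}
\item[(a)] For every $M$ there are networks $N$ and $N'$ with $O(M)$ nodes and weights in $W$, where $N'$ is obtained from $N$ by halving the weights of $K$ pairs of nodes, such that
\[
k_N(1)=1\qquad\text{and}\qquad k_{N'}(\theta)\ge M.
\]
\item[(b)] Given a network $N$ with weights in $W$ and two nodes $x,y$, it is P-hard under logarithmic space reductions to distinguish $s_N(x,y)\ge1$ from $s_N(x,y)<\theta$. The weights used here can be taken rational.
\end{itemize}
\end{theorem}

In (a), the left side of \eqref{eq_stability} is at least $(1-\theta)(M-1)$, while $\|w-w'\|$ does not depend on $M$. So there is nothing in between: the response to a bounded perturbation is either bounded or can grow linearly with the number of nodes. In particular, uniqueness still holds if the constant $L$ in (P3) is allowed to be any function that is $o(|X|)$.

The reason lies in the conservation law \eqref{eq_conservation}. Under strength clustering, a merge at level $\lambda$ uses up exactly $\lambda$ units of capacity. If a method ever charges more or less, the discrepancy can be turned into a group of nodes that joins a cluster on receiving some amount of weight and can pass on a larger amount. A chain of such groups gives (a), and the surplus supplies the fan-out needed for (b).

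For directed networks the theorem has two consequences. Recall that the Axiom of Value of \cite{CMRS,CMS} asks that two nodes with dissimilarities $\alpha$ and $\beta$ merge at resolution $\max(\alpha,\beta)$.

\begin{corollary}\label{cor_flows}
In the setting of Example~\ref{ex_flows}, a method satisfying (A2) and (A3) is robust if and only if, for some constant $\kappa\ge0$, it is strength clustering with capacities
\[
c(x,y)=\kappa\big(A(x,y)^{-p}+A(y,x)^{-p}\big).
\]
In particular, no such robust method is affected by reversing a link, and none satisfies the Axiom of Value of \cite{CMS}.
\end{corollary}

\begin{proof}
By (A2), the level $\kappa$ at which two nodes joined by a one-way unit link merge does not depend on their names. By (P2), axiom (A1) then holds with $f\equiv\kappa$, and Theorem~\ref{thm_main} applies. The Axiom of Value of \cite{CMS} would require $\kappa(a+b)=\min(a,b)$ for all $a,b>0$.
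\end{proof}

\begin{corollary}\label{cor_reciprocity}
In the setting of Example~\ref{ex_reciprocity}, exactly one robust method satisfies (A2), (A3), and the Axiom of Value of \cite{CMS}. On an ordinary network with $n$ nodes, it is strength clustering with capacities
\[
c(x,y)=\max\big(A(x,y),A(y,x)\big)^{-p}.
\]
Its ultrametric satisfies $n^{-2/p}u^{\mathrm R}\le u\le u^{\mathrm R}$, where the reciprocal ultrametric $u^{\mathrm R}$ is given by single linkage on $\max(A(x,y),A(y,x))$.
\end{corollary}

\begin{proof}
That axiom is (A1) for $f(t)=\min(t,1-t)$, so Theorem~\ref{thm_main} applies. For the bounds, put $b=u^{\mathrm R}(x,y)^{-p}$. Some path from $x$ to $y$ has all its capacities at least $b$, so its node set has strength at least $b$. Some cut between $x$ and $y$ has all its capacities at most $b$, so every set containing both nodes has strength at most $n^2b$.
\end{proof}

Thus reciprocal clustering is recovered as $p\to\infty$. The representable methods of \cite{CMS} factor as a symmetrization followed by single linkage. Our methods factor in the same way, with strength clustering as the second step.

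None of (A2), (A3), and (P3) can be omitted from the uniqueness statement. When $f\not\equiv0$, single linkage on the capacities has every property except (A3). The method that merges all nodes at once at level $c(X)/(|X|-1)$ has every property except (A2). Sum linkage has every property except (P3).

\section{Illustration}\label{sec_illustration}

Consider undirected graphs, with one type and $f=1$. A triangle with unit weights becomes a cluster at level $1$ under sum linkage, at level $3/2$ under strength clustering, and at level $2$ under recursive minimum cut. The proof of Theorem~\ref{thm_main} turns each of these two discrepancies into a pair of networks $N^+,N^-$ on nodes $r,v,z$ that differ only at $r$.

\begin{center}
\begin{tabular}{lccc}
\hline
Method & $w(v,z)$ & $w(r,v),\,w(r,z)$ in $N^+$ & $w(r,v),\,w(r,z)$ in $N^-$\\
\hline
Sum linkage & $0.9$ & $1,\ \ 1/3$ & $0.9,\ \ 0.9$\\
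Recursive minimum cut & $0.5$ & $0.5,\ \ 0.5$ & $0.9,\ \ 0.3$\\
\hline
\end{tabular}
\end{center}

In both rows, $N^+$ is a single cluster at level $1$, while $r$ is alone in its cluster in $N^-$, although $r$ has more total weight in $N^-$. Now arrange many copies of $\{v,z\}$ in a line, each attached to its predecessor as in $N^+$ and to its successor within the allowance given by $N^-$. If the first copy is attached as in $N^+$ to an initial node, the copies join its cluster one after another. If it is not attached, they fall away one after another.

\subsection{Implementation of strength clustering}

In contrast with Theorem~\ref{thm_main}(b), strength clustering can be approximated in parallel. This follows from known results on matroid union.

\begin{proposition}\label{prop_parallel}
For each fixed $\varepsilon>0$, the output of $\cH^f$ can be approximated within a factor $1+\varepsilon$ in RNC, given the capacities as rational numbers.
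\end{proposition}

\begin{proof}
Let $n=|X|$ and $k=\lceil n^2/\varepsilon\rceil$, and fix a level $\lambda$. Form a multigraph $G$ with $\min(k,\lfloor kc(x,y)/\lambda\rfloor)$ edges between $x$ and $y$. If a set $Y$ carries $k$ edge-disjoint spanning trees in $G$, then $\sigma(N|_Y)\ge\lambda$. Conversely, suppose that $\sigma(N|_Y)\ge(1+\varepsilon)\lambda$. Before the multiplicities are capped at $k$, each partition $\Pi$ of $Y$ into two or more blocks is crossed by at least $k(1+\varepsilon)(|\Pi|-1)-n^2\ge k(|\Pi|-1)$ edges. By \cite{Tutte,NW61}, $Y$ then carries $k$ edge-disjoint spanning trees. They use each pair at most $k$ times, so they fit in $G$.

The unions of $k$ forests are the independent sets of a matroid. They are exactly the edge sets with at most $k(|Y|-1)$ edges inside each nonempty $Y$ \cite[Ch.~51]{Schrijver}. Hence a new edge $xy$ leaves the rank of $G$ unchanged if and only if some set containing $x$ and $y$ carries $k$ edge-disjoint spanning trees. This rank can be computed in RNC \cite{NSV}.

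Every positive value $s_N(x,y)$ with $x\ne y$ lies between the least positive capacity and $c(X)$. Testing in parallel all pairs, and all levels in a geometric progression of ratio $1+\varepsilon$ that starts one step below this range and covers it, gives an approximation within $(1+\varepsilon)^2$. It remains to rescale $\varepsilon$.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

When links are aggregated by any rule other than the minimum, and stability is measured by total change, the three robustness properties of \cite{CMS} determine a hierarchical clustering method from its behavior on single links. That method is strength clustering of the symmetrized network. Every other admissible method that is excisive and linear scale preserving is both unstable and P-hard to approximate.

Two questions remain. We do not know whether excisiveness can be omitted from the uniqueness statement. Also, the gap $\theta$ in Theorem~\ref{thm_main} is obtained from a smallest network on which the method differs from strength clustering. It would be interesting to determine the best factor within which a given method can be approximated in parallel.

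\appendix
\section{Relegated proofs}

\subsection{Proof of Proposition~\ref{prop_cohesion}}\label{app_cohesion}

Suppose that a method satisfies (A2), (A3), and (P1), and put $\rho(N)=\min_{x,y}s_N(x,y)$. Axiom (A2) gives (C1). Applied to inclusions, it also shows that $s_N(x,y)\ge\rho(N|_Y)$ whenever $x,y\in Y$. If $0<s_N(x,y)<\infty$, then by (P1) equality holds for the cluster $Y$ that contains $x$ and $y$ at level $s_N(x,y)$. The remaining cases of \eqref{eq_cohesion} are trivial.

For (C2), let $0<\lambda\le\min(\rho(N|_Y),\rho(N/Y))$, and let $\Pi$ be the partition of $N$ at level $\lambda$. The set $Y$ lies in one block, so there is a weight increasing map from $N/Y$ onto $N/\Pi$, and $\rho(N/\Pi)\ge\lambda$. By (A3), no two nodes of $N/\Pi$ share a cluster at level $\lambda$. Hence $\Pi$ has one block and $\rho(N)\ge\lambda$.

Conversely, let $\rho$ be a cohesion function and define $s_N$ by \eqref{eq_cohesion}. Call a set $Y$ \emph{$\lambda$-cohesive} if $\rho(N|_Y)\ge\lambda$. Suppose that $Y$ and $Y'$ are $\lambda$-cohesive and intersect. There is a weight increasing map from $N|_{Y'}$ onto $(N|_{Y\cup Y'})/Y$, so $Y\cup Y'$ is $\lambda$-cohesive by (C1) and (C2). The maximal $\lambda$-cohesive sets therefore partition $X$. This shows that \eqref{eq_cohesion} defines a method whose clusters are these sets, and that $\rho(N)=\min_{x,y}s_N(x,y)$.

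By (C1), weight increasing maps send $\lambda$-cohesive sets to $\lambda$-cohesive sets, which gives (A2). If $x$ and $y$ lie in a cluster $B$ at level $\lambda$, then a maximizing set in \eqref{eq_cohesion} is $\lambda$-cohesive and so lies in $B$. This gives (P1).

Finally, let $\Pi$ be the partition at level $\lambda$, and let $x$ and $y$ lie in different blocks $B$ and $B'$. Put $\lambda'=s_{N/\Pi}(B,B')$. By (A2), $\lambda'\ge s_N(x,y)$. Choose a $\lambda'$-cohesive set of nodes of $N/\Pi$ that contains $B$ and $B'$. Applying (C2) once for each of its blocks shows that the union of these blocks is $\min(\lambda,\lambda')$-cohesive in $N$. Hence $\min(\lambda,\lambda')\le s_N(x,y)<\lambda$, so $\lambda'\le s_N(x,y)$. This proves (A3).\qed

\subsection{Proof of Theorem~\ref{thm_main}}\label{app_main}

Strength clustering is admissible and robust by Proposition~\ref{prop_strength}, and (a) contradicts (P3). It is therefore enough to prove (a) and (b). Let $\cH\not\equiv\cH^f$ be admissible and satisfy (P1) and (P2), and let $\rho$ be its cohesion function. By Proposition~\ref{prop_cohesion}, $\rho\ne\sigma$.

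A \emph{cell} consists of a nonempty finite set $Z$, a further node $r$ called the \emph{root}, and two networks $N^+$ and $N^-$ on $Z\cup\{r\}$, with weights $w^+$ and $w^-$, such that
\begin{itemize}
\item[-] $w^+$ and $w^-$ agree on the pairs inside $Z$;
\item[-] $N^+$ is a single cluster at level $1$;
\item[-] $\{r\}$ is a cluster of $N^-$ at level $1$.
\end{itemize}
Its \emph{demand} is $\mu^+=\sum_{z\in Z}w^+(r,z)$, and its \emph{supply} is $\mu^-=\sum_{z\in Z}w^-(z,r)$. A node of $Z$ is \emph{vacant} if all its weights in $N^-$ are zero. If there are $\ell$ vacant nodes, the \emph{gain} of the cell is
\[
g:=f(\mu^-)+\ell-f(\mu^+).
\]
We first find a cell with positive gain. We then modify it so that its supply is a multiple of its demand, and finally connect copies of it.

\begin{claim}\label{claim_gain}
There is a cell with positive gain.
\end{claim}

\begin{proof}
Let $N=(X,w)$ be a network with $\rho(N)\ne\sigma(N)$ and with the least possible number $m$ of nodes.

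Suppose first that $m=2$, and let $\mu$ be the weight between the two nodes, so that $\sigma(N)=f(\mu)$. We take $Z=\{z\}$. If $\rho(N)>f(\mu)$, scale so that $\rho(N)=1$, and put $w^+(r,z)=\mu$ and $w^-(z,r)=0$. The node $z$ is vacant and $g=1-f(\mu)>0$. If $\rho(N)<f(\mu)$, scale so that $\rho(N)<1<f(\mu)$. Put $w^-(z,r)=\mu$, and let $w^+(r,z)$ be a pure weight of value $1$. Then $g=f(\mu)-1>0$. In both cases (A1) shows that we have a cell.

Now let $m\ge3$. Some type has positive value. Otherwise $\sigma$ would vanish on all networks with two or more nodes, and aggregating $N$ to two nodes would give $\rho(N)=0=\sigma(N)$. We can therefore realize any capacity by a pure weight.

By \eqref{eq_packing}, there is a tree average $\xi$ with $c\ge\sigma(N)\xi$. Choose distinct nodes $r,v\in X$, and put $Z=X\setminus\{r\}$. Modify each tree in $\xi$ that does not contain the edge $rv$ by adding this edge and deleting the first edge of its path from $r$ to $v$. This changes neither the edges inside $Z$ nor the degree of $r$. We obtain a tree average $\xi'$ such that
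\begin{equation}\label{eq_exchange}
\xi'(r,v)=1,\qquad \xi'=\xi\text{ inside }Z,\qquad \sum_{z\in Z}\xi'(r,z)=\sum_{z\in Z}\xi(r,z)=:d\ge1.
\end{equation}
Every tree in $\xi'$ contains $rv$, so aggregating $\{r,v\}$ turns $\xi'$ into a tree average on $m-1$ nodes. Recall that $\rho=\sigma$ on networks with fewer than $m$ nodes.

\smallskip\noindent\emph{Case 1: $\rho(N)<\sigma(N)$.} Scale so that $\rho(N)<1<\sigma(N)$. The partition $\Pi$ of $N$ at level $1$ has at least two blocks. If it had fewer than $m$, then $\rho(N/\Pi)=\sigma(N/\Pi)\ge\sigma(N)>1$, contradicting (A3). So all its blocks are singletons, and we take $N^-=N$.

Obtain $N^+$ from $N$ by replacing each weight $w(r,z)$ with a pure weight of value $\xi'(r,z)$. By \eqref{eq_exchange}, the capacities of $N^+$ are at least $\xi'$. Hence
\[
\rho\big(N^+/\{r,v\}\big)=\sigma\big(N^+/\{r,v\}\big)\ge1.
\]
Also $\rho(N^+|_{\{r,v\}})=1$ by (A1). By (C2), $N^+$ is a single cluster at level $1$. The gain is at least $\sigma(N)d-d>0$.

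\smallskip\noindent\emph{Case 2: $\rho(N)>\sigma(N)$.} Scale so that $\sigma(N)<1=\rho(N)$, and take $N^+=N$. If $2\le|\Pi|<m$, then $\sigma(N/\Pi)=\rho(N/\Pi)\ge1$, so $c(\partial\Pi)\ge|\Pi|-1$. The minimum in \eqref{eq_strength} is thus attained by the partition into singletons, that is, $c(X)=\sigma(N)(m-1)$. The two sides of $c\ge\sigma(N)\xi$ then have the same total, so $c=\sigma(N)\xi$.

Choose $\tau$ with $\sigma(N)<\tau<1$. Obtain $N^-$ from $N$ by replacing each weight $w(r,z)$ with a pure weight of value $\tau\xi'(r,z)$. The capacities of $N^-$ are at most $\tau\xi'$. A tree has at most $|Y|-1$ edges inside a set $Y$, so every subnetwork of $N^-/\{r,v\}$ with two or more nodes has $\rho=\sigma\le\tau<1$. By \eqref{eq_cohesion}, all clusters of $N^-/\{r,v\}$ at level $1$ are singletons. By (A2), the cluster of $r$ in $N^-$ is then contained in $\{r,v\}$. By (P1) it is not $\{r,v\}$, because $\rho(N^-|_{\{r,v\}})=\tau$. We again have a cell, and its gain is at least $\tau d-\sigma(N)d>0$.
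\end{proof}

\begin{claim}\label{claim_amplifier}
There are a symmetric weight $\gamma$, numbers $0<D<S$, and a cell with demand $D\gamma$ and supply $S\gamma$, such that two nodes joined by $\gamma$ merge at level exactly $1$.
\end{claim}

\begin{proof}
Start from a cell with gain $g>0$. Choose a symmetric weight $\gamma_0$ with $\gamma_0\ge\mu^+$ and $\gamma_0\ge\mu^-$, and let $q$ be the size of its support. Choose $\alpha>1$ with $(\alpha-1)f(\gamma_0)<g$. For a large integer $n$, take $n$ copies of the cell with a common root. We will add the weight $\nu^+=n(\gamma_0-\mu^+)$ to the demand and the weight $\nu^-=n(\alpha\gamma_0-\mu^-)$ to the supply.

For each type $t$, take $\lfloor f(t)\nu^+(t)\rfloor$ pure weights of type $t$ and value $1$ out of $\nu^+$. For each of these weights, create a new node $z$ and use the weight as $w^+(r,z)$. Add what is left of $\nu^+$ to $w^+(r,z)$ for one old node $z$. The enlarged network $N^+$ is a single cluster at level $1$, by (A1) and (A2). So far the new nodes have zero weights in $N^-$, so the number of vacant nodes is at least
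\begin{equation}\label{eq_available}
n\ell+f(\nu^+)-q.
\end{equation}

For each type $t$ in the support of $\gamma_0$, divide the amount $\nu^-(t)$ into $\lfloor f(t)\nu^-(t)\rfloor+1$ equal parts. This writes $\nu^-$ as a sum of at most $f(\nu^-)+q$ pure weights, each of value less than $1$. The quantity \eqref{eq_available} exceeds this bound by
\[
n\big(g-(\alpha-1)f(\gamma_0)\big)-2q,
\]
which is positive for large $n$. We can thus use these pure weights as $w^-(z,r)$ for distinct vacant nodes $z$.

The root is still alone in its cluster of $N^-$ at level $1$. For a node $z$ that was vacant, send all other nodes to $r$ and apply (A2) and (A1). For any other node $z$, keep the nonvacant nodes of its copy and send all remaining nodes to $r$. This is a weight increasing map to the original $N^-$, so (A2) applies again.

We now have a cell with demand $n\gamma_0$ and supply $\alpha n\gamma_0$. Let $D$ be the level at which two nodes joined by $n\gamma_0$ merge. That network is $N^+/Z$, so $D\ge1$. Put $\gamma=n\gamma_0/D$ and $S=\alpha D$, and use (P2).
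\end{proof}

Fix the cell of Claim~\ref{claim_amplifier}. Choose $\theta\in(3/4,1)$ such that $s_{N^-}(r,z)<\theta$ for all $z\in Z$, and put $K=\lceil4D\rceil$.

We build networks from disjoint \emph{units}. A unit is either a single node or an \emph{amplifier}, which is a copy of $Z$ with its internal weights. For a node $z$ of an amplifier and a type $t$ in the support of $\gamma$, define
\[
\mathrm{out}_t(z)=\frac{w^-(z,r)(t)}{S\gamma(t)},\qquad \mathrm{in}_t(z)=\frac{w^+(r,z)(t)}{D\gamma(t)}.
\]
For a single node, let both quantities be $1$. Each of them sums to $1$ over any unit. We say that a unit $C$ \emph{sends the amount $a$} to a unit $C'$ when we set
\[
w(z,z')(t)=a\,\gamma(t)\,\mathrm{out}_t(z)\,\mathrm{in}_t(z')\qquad(z\in C,\ z'\in C')
\]
for $t$ in the support of $\gamma$. All weights not specified in this way are zero. We then have $w(C,C')=w(C',C)=a\gamma$, and
\begin{equation}\label{eq_marginals}
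w(z,C')=\frac aS\,w^-(z,r),\qquad w(C,z')=\frac aD\,w^+(r,z'),
\end{equation}
where the first identity applies if $C$ is an amplifier and the second if $C'$ is.

\begin{claim}\label{claim_rules}
Consider a network $N$ built in this way, in which each amplifier sends at most $S$ in total.
\begin{itemize}
\item[(i)] Let $B$ be a cluster at level $1$. An amplifier that receives at least $D$ from units contained in $B$ is contained in $B$. So is a single node that receives at least $1$ from such units.
\item[(ii)] Let $B$ be a cluster at level $\theta$ that is not contained in a unit $C$. If $C$ is an amplifier that receives nothing from units meeting $B$, then $C\cap B=\emptyset$. The same holds if $C$ is a single node that sends at most $1/4$ in total and receives at most $1/2$ from units meeting $B$.
\end{itemize}
\end{claim}

\begin{proof}
(i) Let $C$ be the amplifier. By \eqref{eq_marginals}, sending $r$ to the aggregated node $B$, and each node of $Z$ to the image of its copy, gives a weight increasing map from $N^+$ onto $(N|_{B\cup C})/B$. By (C1) and (C2), $\rho(N|_{B\cup C})\ge1$, so $C\subseteq B$. For a single node, use the two-node network of weight $\gamma$ in place of $N^+$.

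(ii) By (P1), $N|_B$ is a single cluster at level $\theta$. If $C$ is an amplifier, send the nonempty set $B\setminus C$ to $r$, and each node of $B\cap C$ to its original in $Z$. By \eqref{eq_marginals}, this is a weight increasing map from $N|_B$ to $N^-$. By (A2), a node $z\in B\cap C$ would satisfy $s_{N^-}(r,z)\ge\theta$, contrary to the choice of $\theta$. For a single node, use the two-node network of weight $\frac34\gamma$ in place of $N^-$. Its nodes merge at level $3/4<\theta$.
\end{proof}

A \emph{chain} is a sequence of amplifiers, each of which sends $D$ to the next. A \emph{switch} for a chain is a set of $K$ single nodes, each of which sends $1/4$ to the first amplifier. Note that $K/4\ge D$.

\medskip\noindent\emph{Proof of (a).} Take a chain of $M$ amplifiers, a switch for it, and one more single node $x$. In $N$, let $x$ send $1$ to each node of the switch. In $N'$, let it send $1/2$. Repeated use of Claim~\ref{claim_rules}(i) shows that $N$ is a single cluster at level $1$.

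In $N'$, Claim~\ref{claim_rules}(ii) shows that each node of the switch is a cluster by itself at level $\theta$. Let $B$ be a cluster at that level that meets the chain, and let $C$ be the first amplifier that it meets. Then $C$ receives nothing from units meeting $B$, so $B\subseteq C$ by Claim~\ref{claim_rules}(ii). Hence $k_{N'}(\theta)\ge M$.

\medskip\noindent\emph{Proof of (b).} Evaluating a circuit of two-input AND and OR gates on a given assignment is P-complete under logarithmic space reductions \cite{Goldschlager}. Given such a circuit, take a single node $x$, and a chain for each input and each gate. Initially each chain has one amplifier. To let a \emph{chain} send an amount $a$ to a unit, append $\lceil a/(S-D)\rceil$ new amplifiers to it, and let each of them send an equal share of $a$ to that unit. Every amplifier then sends at most $D+(S-D)=S$. Make the following connections.
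\begin{itemize}
\item[-] For each true input, $x$ sends $D$ to the first amplifier of its chain.
\item[-] For each OR gate, the chain of each of its two predecessors sends $D$ to the first amplifier of its chain.
\item[-] For each AND gate, its chain has a switch, and the chain of each of its two predecessors sends $1/2$ to each node of the switch.
\end{itemize}

Let $B_1$ and $B_\theta$ be the clusters of $x$ at levels $1$ and $\theta$. By induction along the circuit and Claim~\ref{claim_rules}(i), the chain of every true input or gate is contained in $B_1$.

We show, also by induction, that the chain of every false input or gate is disjoint from $B_\theta$. For a false input, the first amplifier receives nothing. For a false OR gate, it receives only from chains disjoint from $B_\theta$. For a false AND gate, each node of the switch receives at most $1/2$ from units meeting $B_\theta$, and so lies outside $B_\theta$ by Claim~\ref{claim_rules}(ii). In all three cases the first amplifier receives nothing from units meeting $B_\theta$. Claim~\ref{claim_rules}(ii), applied along the chain, completes the induction.

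Let $y$ be a node in the chain of the output gate. Then $s_N(x,y)\ge1$ if the circuit is true, and $s_N(x,y)<\theta$ if it is false. The network has size linear in that of the circuit, and it can be constructed in logarithmic space.

Both constructions use only finitely many weights. To make those in (b) rational, round each of their entries up by a factor of at most $1+\eta$, where $(1+\eta)\theta<1$. By (A2) and (P2), this increases $s_N$ by a factor between $1$ and $1+\eta$. Replacing $\theta$ by $(1+\eta)\theta$ preserves (a) and completes the proof.\qed

\end{document}
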